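# A SHORT PROOF OF THE SHIRAHATA–CHU EXPANSION FOR THE INTEGRATED SQUARED ERROR OF A KERNEL DISTRIBUTION FUNCTION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a distribution function, whose density has a bounded continuous derivative, is estimated with a symmetric, compactly supported kernel density and a nonrandom bandwidth $h\to0$. Shirahata and Chu (1992) expanded the integrated squared error of this estimator around that of the empirical distribution function. We give a short proof of their expansion, restoring a scale factor omitted from its printed statement. The proof rests on the fact that smoothing averages the Cramér–von Mises kernel over small shifts of its arguments. It also shows that the centred $O_p(h)$ remainder is $o_p(h)$, and it covers symmetric, compactly supported signed kernels with vanishing second moment.

*Key words and phrases:* Kernel distribution function estimator, integrated squared error, Cramér–von Mises statistic, Hoeffding decomposition.

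## 1. Introduction

Let $X,X_1,\dots,X_n$ be independent observations with distribution function (d.f.) $F$ and density $f$. Write $I$ for the indicator of $[0,\infty)$. Given a kernel $k$ and a nonrandom bandwidth $h=h_n\to0$, put $K(x)=\int_{-\infty}^xk(t)dt$ and $K_h(x)=K(x/h)$. We compare the estimators

$$F_n(x)=\frac1n\sum_{i=1}^nI(x-X_i)\qquad\text{and}\qquad\hat F_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i)$$

through the integrated squared error $\mathrm{ISE}(H)=\int(H-F)^2dF$. Integrals without limits are over the real line. The conditions are as follows.

(A) $k$ is a bounded, symmetric probability density vanishing outside some interval $[-\delta,\delta]$.

(B) $f$ has a bounded continuous derivative.

Under (B) the density is bounded. Indeed, if $|f'|\le\Lambda$, then $1\ge\int\{f(x)-\Lambda|u-x|\}_+du=f^2(x)/\Lambda$. So $\mathrm{Var}\,f^2(X)$ is finite, and we may define

$$\kappa_2=\int t^2\,dK(t),\qquad C=\int tK(t)\,dK(t),\qquad\sigma=\frac{\kappa_2}{2}\{\mathrm{Var}\,f^2(X)\}^{1/2}.$$

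The estimator $\hat F_n$ was studied by Nadaraya (1964) and Watson and Leadbetter (1964). Azzalini (1981) expanded its mean squared error, and Swanepoel (1988) expanded its mean ISE. Their results show that a suitable bandwidth gives a second order gain over $F_n$ on average. Hall (1984) treated the ISE itself for density estimators. For d.f. estimators, Shirahata and Chu (1992, Theorem 2.1) obtained under (A) and (B)

$$n\,\mathrm{ISE}(\hat F_n)=n\,\mathrm{ISE}(F_n)-2Ch\int f^2(x)dx+\sigma n^{1/2}h^2\mathcal N+O_p(h)+o_p(h)+O(nh^4),\tag{1.1}$$

where $\mathcal N$ is standard normal and the $O_p(h)$ term has mean zero. The factor $\sigma$ appears in their Lemma 2.3 but not in their theorem. Remark 1 below shows that it is needed. Tenreiro (2003) studied the ISE for data-dependent bandwidths. That article was not available to me, and I claim no priority for the sharper remainder obtained here.

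The proof of Shirahata and Chu analyses the components of $\mathrm{ISE}(\hat F_n)$ one at a time. It uses four moments and a triangular-array limit theorem for the diagonal part, case-by-case evaluation of overlap integrals and an eigenfunction expansion for the off-diagonal part, a second triangular-array limit theorem for the linear part, and Swanepoel's lemmas for the bias.

None of these steps is needed below. We subtract the two errors first. The kernel of the resulting V-statistic is the change in the Cramér–von Mises kernel when its arguments are averaged over shifts of size $h$. One Taylor expansion then controls the diagonal and off-diagonal parts together, and the linear part reduces to the classical central limit theorem for $f^2(X_i)$.

The ingredients are known. The Cramér–von Mises kernel is classical (von Mises (1947)), and the decomposition we use is Hoeffding's (1948). The representation of $\hat F_n$ as an average of shifts of $F_n$ appears in Chacón and Rodríguez-Casal (2010). Chacón, Monfort and Tenreiro (2014) use it to write the unweighted mean ISE in terms of the maximum of two shifts. Here that device is applied to the random error.

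Section 2 states two lemmas and derives the theorems from them. Section 3 proves the lemmas.

## 2. Expansion of the ISE of $\hat F_n(x)$

Put $\Delta_n=n\,\mathrm{ISE}(\hat F_n)-n\,\mathrm{ISE}(F_n)$ and

$$G(x,y)=\int\{I(u-x)-F(u)\}\{I(u-y)-F(u)\}\,dF(u).$$

Let $G_h$ be the same integral with $K_h$ in place of $I$, and let $D=G_h-G$. Expanding the squares gives $\Delta_n=n^{-1}\sum_{i,j}D(X_i,X_j)$. With

$$g(x)=E\,D(x,X),\qquad\theta=E\,g(X),\qquad J(x,y)=D(x,y)-g(x)-g(y)+\theta,$$

this becomes

$$\begin{aligned}\Delta_n&=\frac1n\sum_iJ(X_i,X_i)+\frac2n\sum_{i<j}J(X_i,X_j)+2\sum_i\{g(X_i)-\theta\}+n\theta\\&\equiv T_1+T_2+T_3+T_4.\end{aligned}\tag{2.1}$$

These are the four components of Shirahata and Chu, each with its counterpart for $F_n$ removed.

In both lemmas we assume (B), and that $k$ is integrable and symmetric, vanishes outside $[-\delta,\delta]$, and has integral one. Its sign is unrestricted. All $O$-terms in the lemmas are uniform in $x$ and $y$.

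**LEMMA 2.1.** *We have $D(x,y)=O(h)$. Moreover,*

$$D(x,x)=-2Chf(x)+O(h^2),\qquad D(x,y)=O(h^2)\quad\text{if }|x-y|>2\delta h.$$

**LEMMA 2.2.** *We have $\theta=O(h^4)$, with $\theta=o(h^4)$ if $\kappa_2=0$, and*

$$g(x)-\theta=-\frac{\kappa_2h^2}{4}\{f^2(x)-Ef^2(X)\}+O(h^3).$$

We now evaluate (2.1). By Lemma 2.2, $J=D+O(h^2)$, so Lemma 2.1 holds for $J$ as well. Since $T_1$ is a sample mean,

$$ET_1=-2Ch\int f^2(x)dx+O(h^2),\qquad\mathrm{Var}\,T_1=O(h^2/n).\tag{2.2}$$

Because $EJ(x,X)=0$ for every $x$, the summands of $T_2$ are centred and uncorrelated. Because $f$ is bounded, $P(|X_1-X_2|\le2\delta h)=O(h)$. Hence

$$ET_2=0,\qquad ET_2^2\le2EJ^2(X_1,X_2)=O(h^2)\,O(h)+O(h^4)=O(h^3).\tag{2.3}$$

Finally, Lemma 2.2 gives $T_4=O(nh^4)$ and

$$T_3=-\frac{\kappa_2h^2}{2}\sum_i\{f^2(X_i)-Ef^2(X)\}+e_n,\qquad Ee_n^2=O(nh^6),\tag{2.4}$$

since $e_n$ is a sum of $n$ independent centred variables of size $O(h^3)$. These estimates yield the main result.

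**THEOREM 2.1.** *Under* (A) *and* (B),

$$n\,\mathrm{ISE}(\hat F_n)=n\,\mathrm{ISE}(F_n)-2Ch\int f^2(x)dx+\sigma n^{1/2}h^2\mathcal N_n+R_n+O(h^2)+O(nh^4).$$

*Here $\mathcal N_n\to N(0,1)$ in distribution, the two $O$-terms are nonrandom, and*

$$ER_n=0,\qquad ER_n^2=O(h^3+h^2/n).$$

*In particular, $R_n=o_p(h)$.*

PROOF. Being continuous and integrable, $f$ takes every value in $(0,\sup f)$. Each open subinterval of that range therefore contains $f(X)$ with positive probability, so $\sigma>0$. Take

$$R_n=T_1-ET_1+T_2,\qquad\mathcal N_n=T_3/(\sigma n^{1/2}h^2).$$

By (2.4), $\mathcal N_n=W_n+O_p(h)$, where $W_n$ is the standardized sum of the bounded i.i.d. variables $-f^2(X_i)$. The central limit theorem gives $W_n\to N(0,1)$, and the other assertions follow from (2.1)–(2.3) and $T_4=O(nh^4)$. □

*Remark 1.* For $h=n^{-1/3}$ the theorem gives $n^{1/6}\Delta_n\to N(0,\sigma^2)$ in distribution, so $\hat F_n$ has the smaller ISE with probability tending to $1/2$. Without the factor $\sigma$, (1.1) would force $\sigma=1$. This cannot hold in general, since replacing $X$ by $cX$ multiplies $\sigma$ by $c^{-2}$.

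*Remark 2.* Shirahata and Chu state the bound $T_2=O_p(h^{3/2})$ for the uniform kernel in their Remark 1. By (2.3) it holds for every kernel satisfying (A).

The argument of Shirahata and Chu establishes the normality of $\mathcal N$ in the asymptotic sense, as Theorem 2.1 does. Their wording can also be read as asking for an exactly normal variable, and a standard coupling supplies one. In the rest of this section, $O(nh^4)$ and $o(nh^4)$ denote terms bounded in absolute value by nonrandom sequences of those orders. Splitting $e_n$ according to whether $|e_n|\le nh^{9/2}$, we obtain from (2.4)

$$e_n=o(nh^4)+O_p(h^{3/2}),\tag{2.5}$$

because $|e_n|\le e_n^2/(nh^{9/2})$ in the contrary case.

**COROLLARY 2.1.** *Assume* (A) *and* (B), *and let $V$ be uniform on $(0,1)$ and independent of the sample. Then* (1.1) *holds with $R_n$ as its centred term and with a variable $\mathcal N$, depending on the sample and $V$, that is exactly $N(0,1)$ for each $n$.*

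PROOF. Let $H_n$ be the d.f. of $W_n$, and let $\Phi$ be the standard normal d.f. For standardized sums of bounded nondegenerate i.i.d. variables, the Berry–Esseen theorem gives $\sup|H_n-\Phi|=O(n^{-1/2})$ (Feller (1971), Section XVI.5). The randomized probability integral transform

$$U=(1-V)H_n(W_n-)+VH_n(W_n)$$

is uniform on $(0,1)$. So $\mathcal N=\Phi^{-1}(U)$ is $N(0,1)$, and $|\Phi(\mathcal N)-\Phi(W_n)|=O(n^{-1/2})$. Both variables are tight and $\Phi'$ is bounded away from zero on compact sets, so $\mathcal N-W_n=O_p(n^{-1/2})$. Thus

$$\sigma n^{1/2}h^2(\mathcal N_n-\mathcal N)=O_p(h^2)+e_n,$$

and Theorem 2.1 with (2.5) gives the assertion. □

The derivation of (2.1)–(2.5) did not use the positivity of $k$. It therefore applies also to the following class.

(C) $k$ is integrable and symmetric, has compact support and integral one, and $\kappa_2=0$.

The next result contains Theorem 2.2 of Shirahata and Chu, for which they omitted the details of the proof.

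**THEOREM 2.2.** *Under* (B) *and* (C),

$$n\,\mathrm{ISE}(\hat F_n)=n\,\mathrm{ISE}(F_n)-2Ch\int f^2(x)dx+o_p(h)+o(nh^4).$$

PROOF. Now $T_3=e_n$ by (2.4), and $T_4=o(nh^4)$ by Lemma 2.2. Substitute these, together with (2.2), (2.3) and (2.5), into (2.1). □

*Remark 3.* If (B) and (C) hold, the constant $C$ is positive and $h=O(n^{-1/3})$, then $\Delta_n/h\to-2C\int f^2(x)dx<0$ in probability. Hence $P\{\mathrm{ISE}(\hat F_n)<\mathrm{ISE}(F_n)\}\to1$.

## 3. Proofs of Lemmas

Write $x\vee y=\max(x,y)$. The definition of $K$ gives

$$K_h(u-x)=\int I(u-x-hs)\,dK(s).\tag{3.1}$$

Since $\int dK=1$ and $\int s\,dK(s)=0$, Taylor's formula gives, uniformly in $x$,

$$\int\varphi(x+hs)\,dK(s)=\varphi(x)+O(h^2)\tag{3.2}$$

whenever $\varphi''$ is bounded. This applies to $\varphi=F$ and to $\varphi=F^2$. Each interchange of integrals below involves a bounded function and finite, possibly signed, measures.

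PROOF OF LEMMA 2.1. Direct integration and (3.1) give, respectively,

$$G(x,y)=\frac13+\frac{F^2(x)+F^2(y)}2-F(x\vee y),\qquad G_h(x,y)=\iint G(x+hs,y+ht)\,dK(s)dK(t).$$

By (3.2), the terms in $F^2$ contribute $O(h^2)$ to $D=G_h-G$. The shifts move the maximum by

$$m=\{(x+hs)\vee(y+ht)\}-(x\vee y),$$

and $|m|\le\delta h$ for $s,t\in[-\delta,\delta]$. Expanding $F$ at $x\vee y$, we get

$$D(x,y)=-f(x\vee y)\iint m\,dK(s)dK(t)+O(h^2).$$

This is always $O(h)$. If $|x-y|>2\delta h$, then $m$ is identically $hs$ or identically $ht$, so the double integral vanishes. If $x=y$, then $m=h(s\vee t)$, and the double integral equals $2h\int tK(t)\,dK(t)=2Ch$. □

PROOF OF LEMMA 2.2. By (3.1) and (3.2), the bias is

$$A(u)=EK_h(u-X)-F(u)=\int F(u-ht)\,dK(t)-F(u)=O(h^2),$$

uniformly in $u$. Since $EG(x,X)=0$, we have

$$g(x)=\int\{K_h(u-x)-F(u)\}A(u)\,dF(u),\qquad\theta=\int A^2dF=O(h^4).$$

Taylor's formula also gives $h^{-2}A(u)\to\kappa_2f'(u)/2$ for each $u$. So $\theta=o(h^4)$ when $\kappa_2=0$, by bounded convergence.

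Put $B(x)=\int_x^\infty A\,dF$. By (3.1), $g(x)$ differs from $\int B(x+hs)\,dK(s)$ by a quantity not depending on $x$, which disappears when $\theta=Eg(X)$ is subtracted. As $f^2$ is Lipschitz, it suffices to show that

$$B(x)=-\frac{\kappa_2h^2}{4}f^2(x)+O(h^3).\tag{3.3}$$

For real $a$, let $d_a(u)=F(u+a)-F(u)$. The symmetry of $k$ gives

$$A(u)=\frac12\int\{d_{ht}(u)-d_{ht}(u-ht)\}\,dK(t).$$

Shifting the variable of integration, and using $d_a'(u)=f(u+a)-f(u)$ and $d_a(\infty)=0$, we find

$$\begin{aligned}\int_x^\infty\{d_a(u)-d_a(u-a)\}f(u)\,du&=\int_x^\infty d_a(u)f(u)\,du-\int_{x-a}^\infty d_a(u)f(u+a)\,du\\&=\frac12d_a^2(x)-\int_{x-a}^xd_a(u)f(u+a)\,du\\&=-\frac12a^2f^2(x)+O(|a|^3).\end{aligned}$$

The last step holds for either sign of $a$, because $d_a(u)=af(x)+O(a^2)$ and $f(u+a)=f(x)+O(|a|)$ for $|u-x|\le|a|$. Setting $a=ht$ and integrating against $\frac12dK(t)$ gives (3.3). □
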